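# The Price of Unbiasedness in Differentially Private Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private (DP) consensus optimization drives a network to a random point near the minimizer of its total cost. We ask whether this point can be an unbiased estimate of the minimizer, as it can in private averaging or with a trusted curator. For smooth, strongly convex costs and $N\ge3$ nodes, no $\epsilon$-DP protocol is unbiased, however many rounds it uses. In dimension $p$, bounding the derivatives of the costs up to order $p+2$ removes the obstruction, while order $p+1$ does not. Under $(\epsilon,\delta)$-DP, unbiased protocols exist, and their least variance is $\Theta(\log^2(1/\delta))$ for $p=1$ and $\Theta(\delta^{-(1-1/p)})$ for $p\ge2$. In large networks, where the usual squared error is of order $\sigma^2=1/(N\epsilon^2)$, reducing the bias to $b$ raises the error to $\sigma^2\exp(\Theta(\sigma^2/b^2))$ for $\sigma^2\le b\ll\sigma$.

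## I. Introduction

Suppose that $N$ nodes hold sensitive costs $f_1,\dots,f_N$ and must agree on the minimizer $x^*$ of their sum while an adversary reads every message. Showkatbakhsh, Karakus and Diggavi [1] analyze noisy gradient steps followed by a pure consensus stage. They show that the common value lies, in mean square, within a ball around $x^*$, and they test the method on mean estimation.

This paper asks whether the common value can be *centered* at $x^*$. Centered errors cancel when the outputs of many networks are pooled, whereas biases persist. For mean estimation, it suffices to average noisy local means. A trusted curator can handle general costs by adding centered noise to $x^*$. Without a curator, the answer turns out to depend on how the smoothness of the costs compares with the dimension. We prove the following.

- For a fixed network, we determine up to constants the least mean-squared error at every small bias and small $\delta$, for every dimension and integer order of smoothness (Theorem 1). The lower bound covers arbitrary interaction. The optimal $\epsilon$-DP protocol sends one noisy scalar per node and then runs consensus.
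- For growing networks, we show that pushing the bias below the usual error level has an exponential price, and we find the order of the exponent (Theorem 2).

**Related work.** Private distributed optimization was studied in [2] under $\epsilon$-DP and in [1] under $(\epsilon,\delta)$-DP. Optimal error rates without a trusted server appear in [3], [4]. These results do not constrain the bias of the output. Nozari, Tallapragada and Cortés [5] adopt unbiased convergence as the goal of private *average* consensus and achieve it.

The closest lower bounds are those of Kamath et al. [6], who prove a bias–accuracy–privacy trade-off for population means. Their obstruction comes from unbounded data and applies even to a curator. Ours concerns a bounded function of a fixed database and disappears with a curator. On the constructive side, [7]–[9] debias functions of noisy statistics. A minimizer of general costs is not a function of a fixed finite list of statistics, and those works give no lower bounds over all protocols. Outside privacy, nearly unbiased minimizers are constructed in [10], and [11] shows that bias reduction can force the variance to diverge. We know of no earlier bias–variance characterization for private distributed optimization.

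Several of our tools are borrowed. The upper bounds use random Fourier features [12], Laplace deconvolution [8], and the device from [6] of correcting a bias on an event of probability $\delta$. The lower bounds combine the product structure of transcripts with Fourier analysis, following McGregor et al. [13] and the factorization-norm method [14]. Grouping $\epsilon^{-2}$ nodes is suggested by the group privacy bound of [15].

**Paper organization.** Section II sets up the problem and the algorithm. The results are stated in Section III and proved in Section IV, with technical proofs in the Appendix. Section V treats Huber regression, and Section VI lists what remains open.

## II. Background and Problem Formulation

### A. Differential Privacy

Each node has an input and independent private coins. The *transcript* $\Pi$ of a protocol consists of public coins and a finite or infinite sequence of real messages, sent in a public order. Each message is a measurable function of the sender's input, the sender's coins and the earlier transcript.

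**Definition 1.** A protocol is $(\epsilon,\delta)$-DP if $\mathbb P[\Pi\in E]\le e^\epsilon\,\mathbb P'[\Pi\in E]+\delta$ for every event $E$ and any two inputs that differ at one node. It is $\epsilon$-DP if this holds with $\delta=0$.

Adding Laplace noise of scale $s$ to each coordinate of a message of $\ell_1$-sensitivity $\epsilon s$ is $\epsilon$-DP, and such budgets add under composition [16]. This noise $n$ satisfies $\mathbb Ee^{\mathrm in}=1/(1+s^2)$.

**Proposition 1** (see, e.g., [13]). *Independent inputs remain independent conditionally on $\Pi$.*

*Proof.* The pairs (input, private coins) start independent. Given the past, each message depends on only one pair, so conditioning on it preserves independence. Martingale convergence covers infinite transcripts. ∎

### B. Problem Formulation

The nodes communicate over a connected graph and minimize $f=\frac1N\sum_if_i$ on $\mathbb R^p$. Fix $0<\mu<L$, $G>0$ and an integer $m\ge1$.

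**Assumption 1** (Strong convexity). Each $f_i$ is $\mu$-strongly convex.

**Assumption 2** (Smoothness of order $m$). The derivatives of each $f_i$ of orders $1,\dots,m$ are $L$-Lipschitz.

**Assumption 3** (Bounded gradient). $\|\nabla f_i(0)\|\le G$.

Thus $x^*$ lies in $\mathcal X=\{\|x\|\le G/\mu\}$. The case $m=1$ is the setting of [1], for costs defined on all of $\mathbb R^p$.

**Adversary model.** The adversary sees $\Pi$. The output $\tilde x$ is a function of $\Pi$, as is the limit of any consensus iteration. Definition 1 protects a node's whole cost, as does the calibration in [1, Corollary 1]. With one record per node, it is record-level privacy. Messages can be relayed, so the graph plays no further role.

**Definition 2.** $V_m(b,\delta)$ is the infimum of the worst-case error $\mathbb E\|\tilde x-x^*\|^2$ over $(\epsilon,\delta)$-DP protocols with $\|\mathbb E\tilde x-x^*\|\le b$ on all inputs satisfying Assumptions 1–3. It is infinite if there is no such protocol.

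### C. Overview of the algorithm

The algorithm writes $x^*$ as a superposition of waves whose phases are *linear* in $f$. Let $Jf=(D^2f,\dots,D^{m+1}f)$, set to zero on the null set where it is undefined. Put
$$\vartheta_f(x,\xi,\zeta)=\langle\zeta,Jf(x)\rangle-\langle\xi,\nabla f(x)\rangle,\qquad A(r)=\int_r^1t^{m-p-1}\,dt .$$
Fix a smooth, compactly supported $\chi:\mathbb R^p\to\mathbb R^p$ with $\chi(x)=x$ on $\mathcal X$.

**Lemma 1.** *For $0<r\le1/2$ there is a $\mathbb C^p$-valued kernel $\Psi_r(x,\xi,\zeta)$, supported where $x\in\operatorname{supp}\chi$ and $\|\xi\|,\|\zeta\|\le1/r$, with $\|\Psi_r\|_{L^1}\le CA(r)$ and the following property. For every $f$ satisfying Assumptions 1 and 2, with minimizer $x^*$,*
$$\Big\|\chi(x^*)-\int\Psi_r\,e^{\mathrm i\vartheta_f}\Big\|\le Cr^m .$$
*If $m>p$, this also holds for $r=0$.*

*Proof.* See Appendix. ∎

Let $\Delta$ be a public bound on the magnitudes of the reduced phases in step 2 below. The choice $\Delta=\pi$ is always valid.

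> **Algorithm 1** (parameters $r,\Delta$)
>
> **Stage I.**
> 1. Draw a public triple $(x,\xi,\zeta)$ with density $\|\Psi_r\|/\|\Psi_r\|_{L^1}$.
> 2. Node $i$ reduces $\vartheta_{f_i}(x,\xi,\zeta)/N$ modulo $2\pi$ to $[-\pi,\pi)$, adds Laplace noise of scale $2\Delta/\epsilon$, and broadcasts the result $y_i$.
>
> **Stage II.**
>
> 3. Run average consensus to obtain $\bar y=\frac1N\sum_iy_i$.
> 4. Output
> $$\tilde x=\|\Psi_r\|_{L^1}\Big(1+\frac{4\Delta^2}{\epsilon^2}\Big)^N\operatorname{Re}\Big[\frac{\Psi_r(x,\xi,\zeta)}{\|\Psi_r(x,\xi,\zeta)\|}\,e^{\mathrm iN\bar y}\Big].$$

**Notation.** We write $\hat F(\xi)=\int F(w)e^{-\mathrm i\langle\xi,w\rangle}dw$ and $\bar\mu=(\mu+L)/2$. Positive constants $c,C$ may change between lines. They depend on $p,m,\mu,L,G$, and on $N$ or $\epsilon$ only where stated. The symbol $\asymp$ means equality up to such constants.

## III. Main results

We start with the guarantees of the algorithm.

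**Proposition 2.** *Under Assumptions 1 and 2, Algorithm 1 is $\epsilon$-DP and satisfies*
$$\|\mathbb E\tilde x-\chi(x^*)\|\le Cr^m,\qquad\|\tilde x\|\le CA(r)\,e^{4N\Delta^2/\epsilon^2}.$$

*Proof.* Each reduced phase has sensitivity at most $2\Delta$, and Stage II is post-processing. Given the triple, almost surely $\mathbb Ee^{\mathrm iN\bar y}=(1+4\Delta^2/\epsilon^2)^{-N}e^{\mathrm i\vartheta_f}$. Now apply Lemma 1. ∎

On a fixed network, interaction improves this trade-off by at most a constant factor.

**Theorem 1** (Fixed network). *Let $N\ge3$, $\epsilon>0$ and $\rho=\max\{b^{1/m},\delta^{1/(2p)}\}$. With constants that may depend on $N$ and $\epsilon$, for $0<\rho\le c$,*
$$V_m(b,\delta)\asymp\begin{cases}\rho^{-2(p-m)},&m<p,\\ \log^2(1/\rho),&m=p.\end{cases}$$
*If $m\le p$, no $\epsilon$-DP protocol is unbiased, even with infinite variance. If $m>p$, there is an unbiased $\epsilon$-DP protocol with bounded output.*

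**Corollary 1.** *For smooth, strongly convex costs ($m=1$) and fixed $N\ge3$ and $\epsilon$, unbiased optimization is possible if and only if $\delta>0$. As $\delta\to0$, its least variance has order $\log^2(1/\delta)$ for $p=1$ and $\delta^{-(1-1/p)}$ for $p\ge2$.*

**Remark 1.** In [1], $\epsilon$-DP is relaxed to $(\epsilon,\delta)$-DP to improve a convergence bound. By Corollary 1, the same relaxation decides whether the limit can be centered at all.

The next theorem tracks the size of the network.

**Theorem 2** (Large networks). *Let $m=1$ and $\sigma^2=1/(N\epsilon^2)$.*

*(a) With constants independent of $N$ and $\epsilon$, for $\epsilon\le1$ and $\sigma^2\le b\le c\sigma$,*
$$\sigma^2e^{c\sigma^2/b^2}\le V_1(b,0)\le\sigma^2e^{C\sigma^2/b^2}.$$

*(b) With constants that may depend on $\epsilon$ but not on $N$, for $e^{-cN}\le\delta\le c$,*
$$V_1(0,\delta)\asymp\frac1{N\delta\log(1/\delta)} .$$

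**Corollary 2.** *Let $m=1$. With constants as in (b), let $C\le K\le e^{cN}$ and $\delta\le K^{-2}$. Among $(\epsilon,\delta)$-DP protocols with mean-squared error at most $K/N$, the least worst-case bias has order $(N\log K)^{-1/2}$.*

**Remark 2.** A protocol with error $O(1/N)$ and small $\delta$ therefore has a worst-case bias comparable to its entire root-mean-square error. The corollary also covers the algorithm of [1], with Stage II started from the noisy states as its privacy proof requires. If $\delta=o(N^{-2})$, every tuning with bounded error has worst-case bias $\Omega((N\log N)^{-1/2})$.

## IV. Privacy and Bias Analysis

The upper bounds use $\delta$ only through the following lemma.

**Lemma 2.** *If an $\epsilon$-DP protocol has bias at most $b$ and mean-squared error at most $V$, then $V_m(0,\delta)\le2V+2b^2/\delta$.*

*Proof.* Run the protocol and toss a public coin that lands heads with probability $\delta$. On heads, the nodes publish their costs at all rational points. This determines $B=x^*-\mathbb E\tilde x$, and they add $B/\delta$ to the output. The result is unbiased and $(\epsilon,\delta)$-DP, and it has the stated error. ∎

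### A. Proof of Theorem 1

Constants in this subsection may depend on $N$ and $\epsilon$. For $m\le p$, the claim is $V_m(b,\delta)\asymp A(\rho)^2$.

**Upper bound.** Use Proposition 2 with $\Delta=\pi$, noting that $\chi(x^*)=x^*$. For $m>p$, take $r=0$. Now let $m\le p$. If $\rho=b^{1/m}$, take $r=c\rho$. Otherwise take $r=\rho$ and apply Lemma 2, whose additional error is $C\rho^{2m}/\delta=C\rho^{2(m-p)}\le CA(\rho)^2$.

**Lower bound.** We show that privacy forces an average of $\mathbb E\tilde x$ to have a regularity that the same average of $x^*$ lacks.

*Step 1: the instances.* Node 1 holds a location $d_1=a$. Nodes $i=2,3$ hold a curvature and a tilt, $d_i=(q_i,v_i)$. The costs are
$$f_1=\tfrac{\bar\mu}2\|x\|^2+\phi(x-a),\qquad f_i=\tfrac12x^\top(\bar\mu I+\operatorname{diag}q_i)x-\langle v_i,x\rangle\quad(i=2,3),$$
with $\phi$ chosen in Step 3. All other nodes hold $\frac{\bar\mu}2\|x\|^2$. The vectors $a,q_2,q_3,v_2$ range over $[-\gamma,\gamma]^p$ for a small $\gamma$, and $v_3$ ranges over the ball of radius $G$.

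Put $H_0=N\bar\mu$ and $H=H_0I+\operatorname{diag}(q_2+q_3)$. Then $z=x^*-a$ is the unique solution of
$$Hz+\nabla\phi(z)=w,\qquad w:=v_2+v_3-Ha. \tag{1}$$
For a function $F$ of $d=(d_1,d_2,d_3)$, extended by zero outside these ranges, define its average at fixed $w$ by
$$\mathcal AF(w)=\mathbb E\,F\big(a,\,(q_2,v_2),\,(q_3,\,w+Ha-v_2)\big),$$
where $a,q_2,q_3,v_2$ are independent and uniform. For small $\gamma$, the last argument stays in range whenever $\|w\|<G/2$. Below, $x_1^*$ is the first coordinate of $x^*$.

**Lemma 3.** *Suppose an $(\epsilon,\delta)$-DP protocol has bias at most $b$ and $\mathbb E\|\tilde x\|^2\le R^2$ on this family. Then there is a continuous, compactly supported $Z:\mathbb R^p\to\mathbb R$ with*
$$\int|\xi_1\cdots\xi_p|\,|\hat Z(\xi)|\,d\xi\le CR, \tag{2}$$
$$|Z(w)-\mathcal Ax_1^*(w)|\le b+CR\sqrt\delta\qquad(\|w\|<G/2). \tag{3}$$
*If $\delta=0$, it suffices that $\mathbb E\|\tilde x\|\le R$.*

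*Proof.* See Appendix. ∎

*Step 2: a test across scales.* For an axis-parallel cube $Q$, let $\partial_QF$ be the alternating sum of $F$ over the vertices, divided by the volume. For smooth $F$, this is the mean of $\partial_1\cdots\partial_pF$ over $Q$. Take $Q=[1,2]^p$ and $r_j=4^{-j}$, and fix $j_0\ge1$ with $2\sqrt p\,r_{j_0}<G/2$. For $0<r\le r_{j_0}$, define
$$\Lambda F=\sum_{j\ge j_0:\ r_j\ge r}\big(\partial_{r_jQ}F-\partial_{-r_jQ}F\big).$$
This functional vanishes on affine functions, and the absolute values of its coefficients sum to at most $Cr^{-p}$. Fourier inversion, applied to mollifications of $Z$ and passed to the limit using (2), gives
$$|\Lambda Z|\le C\int|\xi_1\cdots\xi_p|\,|\hat Z(\xi)|\sum_j\Big|\int_Q\sin(r_j\langle\xi,w\rangle)\,dw\Big|\,d\xi .$$
The $j$-th summand is at most $C\min\{r_j\|\xi\|,(r_j\|\xi\|)^{-1}\}$, so the sum is bounded uniformly in $\xi$ and $r$. Hence $|\Lambda Z|\le CR$, and (3) yields
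$$|\Lambda\mathcal Ax_1^*|\le CR+C(b+R\sqrt\delta)r^{-p}. \tag{4}$$

*Step 3: one bump at each scale.* Choose a smooth $\varphi$, supported in $H_0^{-1}(\frac32,\frac52)^p$, with $\nabla\varphi=-e_1$ on $H_0^{-1}[\frac74,\frac94]^p$. Set
$$\phi(z)=\theta\sum_{j\ge j_0}r_j^{m+1}\varphi(z/r_j).$$
The supports are disjoint, so the partial sums have derivatives up to order $m+1$ bounded by $C\theta$. The series converges in $C^m$. Assumptions 1–3 therefore hold for small $\theta$ and $\gamma$.

We solve (1) at the vertices used by $\Lambda$, again for small $\theta$ and $\gamma$.

- If $w=2r_j\mathbf 1$, the point $z=H^{-1}(w+\theta r_j^me_1)$ lies in $r_jH_0^{-1}[\frac74,\frac94]^p$. There $\nabla\phi=-\theta r_j^me_1$, so $z$ is the solution.
- Every other vertex has a coordinate that is negative or equals some $r_j$. That coordinate of $H_0H^{-1}w$ is negative or lies in $[0.9r_j,1.1r_j]$. Thus $z=H^{-1}w$ avoids all the supports and is the solution.

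The vertex $2r_j\mathbf 1$ has coefficient $r_j^{-p}$ in $\Lambda$. Therefore
$$\Lambda\mathcal Ax_1^*=\theta\,\mathbb E[H_{11}^{-1}]\sum_{j\ge j_0:\ r_j\ge r}r_j^{m-p}\ge cA(r).$$
Together with (4), this gives
$$A(r)\le C\big[R+(b+R\sqrt\delta)r^{-p}\big]\qquad(0<r\le r_{j_0}). \tag{5}$$

*Step 4: choosing the scale.* Let $m\le p$. A protocol with error at most $V$ admits $R=\sqrt V+G/\mu$. Take $r=K\rho$ for a large constant $K$. Then $\sqrt\delta\,r^{-p}\le1$ and
$$br^{-p}\le K^{-m}r^{m-p}\le CK^{-m}A(r).$$
The bias term is absorbed into the left side of (5), so $R\ge cA(K\rho)\ge cA(\rho)$ for small $\rho$. Since $A(\rho)\to\infty$ as $\rho\to0$, we obtain $V\ge cA(\rho)^2$.

Finally, let $b=\delta=0$. Unbiasedness makes $\mathbb E\|\tilde x\|$ finite at one input. Privacy then bounds it at every input by $e^{N\epsilon}$ times that value. So (5) holds with a finite $R$, and letting $r\to0$ gives a contradiction. ∎

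### B. Proof of Theorem 2 and Corollary 2

**Upper bounds.** We first locate $x^*$ roughly and then run Algorithm 1 near that point. Starting from $x(0)=0$, iterate
$$x(t)=\operatorname{Proj}_{\mathcal X}\Big(x(t-1)-\frac1{LN}\sum_i\big[\nabla f_i(x(t-1))+n_i(t)\big]\Big),\qquad t\le T,$$
where node $i$ publishes the bracketed vector. Let $\kappa=1-\mu/L$. Calibrate the Laplace noise $n_i(t)$ to the budget $\epsilon_t=\frac\epsilon2(1-\sqrt\kappa)\kappa^{(T-t)/2}$. These budgets sum to at most $\epsilon/2$. The noiseless step fixes $x^*$ and contracts by $\kappa$, so for large $T$,
$$\big(\mathbb E\|x(T)-x^*\|^2\big)^{1/2}\le\kappa^T\frac G\mu+\sum_t\frac{C\kappa^{T-t}}{\sqrt N\epsilon_t}\le C\sigma .$$

Let $\lambda\ge2$, $\ell=\lambda\sigma$ and $r=\lambda^{-2}$. The costs $x\mapsto\ell^{-2}f_i(x(T)+\ell x)$ satisfy Assumptions 1 and 2 with $m=1$ and the same constants. Run Algorithm 1 on them with budget $\epsilon/2$, and output $x(T)+\ell\tilde x$. Since $\|x-\chi(x)\|\le C\|x\|^2$ everywhere, Proposition 2 bounds the bias by
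$$C\ell r+C\,\mathbb E\|x(T)-x^*\|^2/\ell\le C_1\sigma/\lambda .$$

Suppose also that $\lambda\le C_1/\sigma$. The rescaled gradients are then at most $C/\ell$ on $\operatorname{supp}\chi$. We may therefore take $\Delta=C/(N\ell r)$, for which $N\Delta^2/\epsilon^2\le C\lambda^2$. Also, $\ell A(r)/\sigma$ is at most polynomial in $\lambda$. We have obtained an $\epsilon$-DP protocol with
$$\text{bias}\le C_1\sigma/\lambda,\qquad\text{error}\le\sigma^2e^{C_2\lambda^2}\qquad(2\le\lambda\le C_1/\sigma). \tag{6}$$

For (a), take $\lambda=C_1\sigma/b$. For (b), take $\lambda^2=\log(1/\delta)/(2C_2)$ and apply Lemma 2. The resulting error is at most
$$2\sigma^2\delta^{-1/2}+\frac{C\sigma^2}{\delta\log(1/\delta)}\le\frac{C}{N\delta\log(1/\delta)} .$$
For Corollary 2, take $\lambda^2=\log(K\epsilon^2)/C_2$. In each case the hypotheses place $\lambda$ in the range of (6).

**Lower bounds.** Fix an integer $M\le N$ and $1\le\lambda\le\sqrt M$. Put
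$$\omega=\frac\lambda{2\sqrt M},\qquad r=\frac G{2\lambda\sqrt M},\qquad h(y)=\frac y{\bar\mu}+\theta r\cos\frac yr .$$
For a small constant $\theta$, we have $1/L\le h'\le1/\mu$ and $|h^{-1}(0)|\le G/2$. Give every node the cost
$$\int_0^{x_1}h^{-1}(u)\,du+\frac{\bar\mu}2\sum_{k\ge2}x_k^2 .$$
Form $M$ disjoint groups of $n=\lfloor N/M\rfloor$ nodes, and draw independent uniform signs $s_1,\dots,s_M$. Each node in group $j$ subtracts $\frac{GN}{4nM}s_jx_1$ from its cost. Since $nM\ge N/2$, Assumptions 1–3 hold. With $S=\sum_js_j$,
$$x_1^*=h\Big(\frac{GS}{4M}\Big)=\frac{GS}{4\bar\mu M}+\theta r\cos\omega S .$$
Hence $\mathbb E(x_1^*)^2\le C/M$. Because $2\omega\le1$, we also have
$$\mathbb E[x_1^*\cos\omega S]=\tfrac12\theta r\big(1+\cos^M(2\omega)\big)\ge\tfrac12\theta r. \tag{7}$$

Let $t_j=\mathbb E[s_j\mid\Pi]$. For $\tau\in(0,1)$, let $\eta$ be the probability that more than $M/2$ of the $|t_j|$ exceed $\tau$. Outside that event, Proposition 1 gives
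$$\big|\mathbb E[e^{\mathrm i\omega S}\mid\Pi]\big|=\prod_j\big(1-(1-t_j^2)\sin^2\omega\big)^{1/2}\le e^{-c_2\lambda^2},\qquad c_2=\frac{1-\tau^2}{64}.$$
Consider a protocol with bias at most $b$ and error at most $V$. Bound $\mathbb E[\tilde x_1\cos\omega S]$ by conditioning on $\Pi$ and applying Cauchy–Schwarz. Comparison with (7) gives, for a constant $c_1\le1$,
$$\frac{c_1}{\lambda\sqrt M}\le b+\Big(\sqrt V+\frac C{\sqrt M}\Big)\big(e^{-c_2\lambda^2}+\sqrt\eta\big). \tag{8}$$

**Lemma 4.** *(i) If $\delta=0$, $\epsilon\le1$, $M=\lceil N\epsilon^2\rceil$ and $\tau=0.9$, then $\eta\le e^{-M/50}$. (ii) If $M=N$ and $\tau=1-e^{-\epsilon}/2$, then $\eta\le4\delta$.*

*Proof.* See Appendix. ∎

For (a), use (i). The range of $b$ forces $\sigma\le1$, so $\sigma^{-2}\le M\le2\sigma^{-2}$. Take $\lambda=c_1/(2b\sqrt M)\asymp\sigma/b$. This is at most $\sqrt M$, and it exceeds any prescribed constant once $c$ is small. Since $\sqrt\eta\le e^{-\lambda^2/100}$, (8) gives $\sqrt{MV}+C\ge c\lambda^{-1}e^{c\lambda^2}$. This proves (a).

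For (b), use (ii) with $b=0$ and $\lambda^2=\log(1/\delta)/(2c_2)$. Then $\sqrt{NV}+C\ge c_1/(3\lambda\sqrt\delta)$, which proves (b) for small $\delta$.

For Corollary 2, use (ii) with $\lambda^2=(\log K)/c_2$. The last term of (8) is at most $C/\sqrt{KN}$, which is less than half the left side for large $K$. Thus $b\ge c/\sqrt{N\log K}$. ∎

## V. Example: Huber Regression

The obstruction already occurs for a standard loss. Let $p=1$ and $N=3$. Node $i$ holds one record $(u_i,y_i)\in[-2,2]^2$ and the cost
$$f_i(x)=\tfrac12x^2+\operatorname{Hub}(u_ix-y_i),$$
where $\operatorname{Hub}'(t)$ is $t$ clipped to $[-1,1]$.

Give node 1 the record $(1,a-1)$. For $i=2,3$, take $u_i>0$ and parametrize the record by $q_i=u_i^2-1$ and $v_i=u_iy_i-\frac12$. When these parameters are small, so is $x^*$, and nodes 2 and 3 are in the quadratic range of the loss. With $H=5+q_2+q_3$, $z=x^*-a$ and $w$ as in (1), the optimality condition is
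$$Hz+\min\{z,0\}=w .$$
So $\mathcal Ax^*$ has slope $\mathbb E[1/H]$ to the right of $0$ and slope $\mathbb E[1/(H+1)]$ to the left.

The proof of Lemma 3 does not use the form of the costs, beyond the continuity of $x^*$ in $d$. It applies here with $H_0=5$ and a small radius in place of $G$. For an unbiased $\epsilon$-DP protocol, (2) and (3) would make $\mathcal Ax^*$ continuously differentiable near $0$. Hence no such protocol exists.

In contrast, regularized least squares and logistic regression with bounded records satisfy Assumption 2 for every $m$, with a suitable $L$. Algorithm 1 solves both without bias in every dimension.

## VI. Conclusion

On the integer scale of smoothness, the consensus value of three or more nodes can be centered at the optimum under $\epsilon$-DP exactly when $m>p$. We determined the cost of approximate centering below that threshold, and the cost of exact centering when $\delta>0$. The lower bound of Theorem 1 uses three nodes and leaves $N=2$ open. We have not determined how the constants depend on $p$ and $L/\mu$, or how Theorem 2(b) depends on $\epsilon$.

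## Appendix

### Proof of Lemma 1

The map $g=\nabla f$ is a bi-Lipschitz bijection of $\mathbb R^p$. It preserves null sets, so the chain rule holds almost everywhere and the change of variables formula applies. Put $u=\chi\circ g^{-1}$. This function has compact support, and $u(0)=\chi(x^*)$.

Repeatedly differentiating with $D(g^{-1})=(Dg)^{-1}\circ g^{-1}$ shows that $\|u\|_{W^{m,\infty}}\le C$. It also gives, for each multi-index $|\nu|\le m$,
$$(\partial^\nu u)(g(x))\det Dg(x)=\Phi_\nu(x,Jf(x))\quad\text{a.e.}$$
Here $\Phi_\nu$ is a universal polynomial in $\chi$ and its derivatives at $x$, the entries of $Jf$, and $1/\det D^2f$. It vanishes for $x\notin\operatorname{supp}\chi$.

The values $Jf(x)$ lie a.e. in a fixed compact set on which $\det D^2f\ge\mu^p$. After multiplying by a cutoff, we may therefore assume that $\Phi_\nu$ is smooth and compactly supported. Write
$$\Phi_\nu(x,J)=\int\Theta_\nu(x,\zeta)e^{\mathrm i\langle\zeta,J\rangle}d\zeta,$$
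where $\Theta_\nu$ decays faster than any power of $\|\zeta\|$, uniformly in $x$. Substituting $y=g(x)$ in the Fourier transform of $\partial^\nu u$ gives
$$(\mathrm i\xi)^\nu\hat u(\xi)=\iint\Theta_\nu(x,\zeta)\,e^{\mathrm i\vartheta_f(x,\xi,\zeta)}\,dx\,d\zeta. \tag{9}$$

Let $\nu(\xi)=0$ for $\|\xi\|\le1$. Otherwise let $\nu(\xi)=me_k$, where $k$ maximizes $|\xi_k|$. Then $|\xi^{\nu(\xi)}|\ge c(1+\|\xi\|)^m$. Take a smooth $\psi$ with values in $[0,1]$, supported in the unit ball and equal to $1$ near $0$. Define
$$\Psi_r(x,\xi,\zeta)=(2\pi)^{-p}\,\psi(r\xi)\,(\mathrm i\xi)^{-\nu(\xi)}\,\Theta_{\nu(\xi)}(x,\zeta)\,\mathbf 1\{r\|\zeta\|\le1\}.$$
Its $L^1$ norm is at most $C\int_{\|\xi\|\le1/r}(1+\|\xi\|)^{-m}d\xi\le CA(r)$.

By the decay of $\Theta_\nu$, removing the indicator changes $\int\Psi_re^{\mathrm i\vartheta_f}$ by at most $Cr^{-p}r^{p+m}=Cr^m$. By (9), the integral without the indicator equals
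$$(2\pi)^{-p}\int\psi(r\xi)\hat u(\xi)\,d\xi=(2\pi)^{-p}\int\hat\psi(y)\,u(ry)\,dy .$$
The Schwartz function $(2\pi)^{-p}\hat\psi$ has integral one, and all its moments of positive order vanish. By Taylor's theorem, the right side is within $Cr^m$ of $u(0)$.

If $m>p$, then $\Psi_0$ is integrable, and dominated convergence gives the case $r=0$. ∎

### Proof of Lemma 3

*Reduction to products.* Draw $d_1,d_2,d_3$ independently and uniformly. Let $P$ be the law of $\Pi$, and let $P_{d_i}$ be its law given $d_i$. Averaging Definition 1 gives $P_{d_i}(E)\le e^\epsilon P(E)+\delta$ for all $E$. The minimum of the measures $P_{d_i}$ and $e^\epsilon P$ therefore has mass at least $1-\delta$.

Let $\alpha_i(d_i,\cdot)\in[0,e^\epsilon]$ and $\beta_i(d_i,\cdot)\in[0,1]$ be jointly measurable densities of this minimum with respect to $P$ and $P_{d_i}$, respectively. For bounded $F_i$,
$$\mathbb E[F_i(d_i)\beta_i(d_i,\Pi)\mid\Pi]=\mathbb E_{d_i'}[F_i(d_i')\alpha_i(d_i',\Pi)],$$
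where $d_i'$ is an independent uniform copy of $d_i$. By Proposition 1, these three identities multiply. Since the $F_i$ are arbitrary, for almost every $d$,
$$\mathbb E[\tilde x_1\beta_1\beta_2\beta_3\mid d]=Y(d):=\int\tilde x_1(\Pi)\prod_{i=1}^3\alpha_i(d_i,\Pi)\,dP(\Pi). \tag{10}$$

We have $\mathbb E[1-\beta_i\mid d_i]\le\delta$. Resampling the other two inputs and using privacy twice gives, for every $d$,
$$\mathbb E[1-\beta_i\mid d]\le e^{2\epsilon}\delta+(1+e^\epsilon)\delta\le3e^{2\epsilon}\delta .$$
Since $(1-\beta_1\beta_2\beta_3)^2\le\sum_i(1-\beta_i)$, Cauchy–Schwarz yields
$$|Y-x_1^*|\le b+3e^\epsilon R\sqrt\delta\quad\text{a.e.} \tag{11}$$
If $\delta=0$, then $\beta_i=1$ and no second moment is needed.

Set $Z=\mathcal AY$, which has compact support. For a fixed transcript, $\mathcal A(\alpha_1\alpha_2\alpha_3)$ is an average of translates of convolutions of bounded, compactly supported functions. It is therefore continuous, and it is bounded by $e^{3\epsilon}$. By dominated convergence, $Z$ is continuous. Fubini's theorem and (11) give (3) for almost every $w$ with $\|w\|<G/2$. Continuity of $Z$ and $\mathcal Ax_1^*$ extends it to all such $w$.

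*Regularity of a product.* Fix a transcript and let $F=\alpha_1\alpha_2\alpha_3$. Write $\circ$ for the coordinatewise product. Since $w=v_2+v_3-H_0a-(q_2+q_3)\circ a$,
$$\widehat{\mathcal AF}(\xi)=(2\gamma)^{-4p}\int\alpha_1(a)\,e^{\mathrm iH_0\langle\xi,a\rangle}\,\hat\alpha_2(-\xi\circ a,\xi)\,\hat\alpha_3(-\xi\circ a,\xi)\,da ,$$
where $\hat\alpha_i$ is the transform in $(q_i,v_i)$. The substitution $\zeta=-\xi\circ a$ has Jacobian $|\xi_1\cdots\xi_p|$. By Cauchy–Schwarz and Plancherel's theorem,
$$\int|\xi_1\cdots\xi_p|\,|\widehat{\mathcal AF}(\xi)|\,d\xi\le C\iint|\hat\alpha_2(\zeta,\xi)|\,|\hat\alpha_3(\zeta,\xi)|\,d\zeta\,d\xi\le C\|\alpha_2\|_{L^2}\|\alpha_3\|_{L^2}\le C .$$
In view of (10), integrating this bound against $|\tilde x_1|\,dP$ proves (2). ∎

### Proof of Lemma 4

(i) First give each grouped node its own independent uniform sign $v_i$. Let $P_v$ be the law of $\Pi$ given $v$, and let $P_0$ be the average of these laws, with expectation $\mathbb E_0$. Proposition 1 and Bayes' rule give
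$$\frac{dP_v}{dP_0}=\prod_i(1+v_ia_i),\qquad a_i=\mathbb E[v_i\mid\Pi].$$
Privacy implies $|a_i|\le\tanh(\epsilon/2)\le\epsilon/2$. The density integrates to one for every $v$, so $\mathbb E_0\prod_{i\in I}a_i=0$ for every nonempty set $I$. Consequently, for every $v$,
$$\mathbb E_0\Big(\frac{dP_v}{dP_0}\Big)^2\le\mathbb E_0\prod_i\Big(1+\frac{\epsilon^2}4+2v_ia_i\Big)=\Big(1+\frac{\epsilon^2}4\Big)^{nM}\le e^{M/4}.$$

Now return to the group signs $s$. Let $U_s$ be the density of the transcript given $s$, with respect to $P_0$, and let $\bar U=\mathbb E_sU_s$. By Proposition 1, applied with each group as a single party, $U_s=\bar U\prod_j(1+s_jt_j)$. Hence $\mathbb E_sU_s^2=\bar U^2\prod_j(1+t_j^2)$, and Jensen's inequality gives
$$\mathbb E\prod_j(1+t_j^2)^{1/2}=\mathbb E_0\big(\mathbb E_sU_s^2\big)^{1/2}\le e^{M/8}.$$
By Markov's inequality, $\eta\le(1.81)^{-M/4}e^{M/8}\le e^{-M/50}$.

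(ii) Let $E=\{t_j>\tau\}$. Since $\mathbb P[E\mid s_j=\pm1]=\mathbb E[(1\pm t_j)\mathbf 1_E]$, privacy gives
$$\mathbb E\big[\big(1+t_j-e^\epsilon(1-t_j)\big)\mathbf 1_E\big]\le\delta .$$
The factor multiplying $\mathbf 1_E$ exceeds $1$ on $E$, so $\mathbb P[E]\le\delta$. The same argument applies to $\{t_j<-\tau\}$. The expected number of indices with $|t_j|>\tau$ is thus at most $2\delta M$, and Markov's inequality gives $\eta\le4\delta$. ∎
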